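# Cluster-Limited OFDMA Scheduling for Federated Learning: Exact Duality Ratio and Approximation Beyond One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning with flexible aggregation over an OFDMA uplink selects clients, subchannels, and modulations to maximize a weighted sum rate. Deployed uplinks allow each client at most $c$ clusters of consecutive subchannels, with $c=2$ in LTE-Advanced. Hu *et al.* left the analysis of this constraint open. We study it for arbitrary channels, per-client power budgets, discrete modulations, and concave utilities of the rates, without minimum-rate constraints.

For every $c$, the optimum is at least half of the Lagrange dual bound obtained by pricing subchannels, and this ratio is tight. A deterministic polynomial-time algorithm attains $1/2-\varepsilon$ of the optimum, whereas reduction to a single cluster guarantees $1/(2c)$. For every fixed $c$, including $c=1$ and $c=2$, a randomized polynomial-time algorithm attains $1/2+\delta_c$ in expectation, for a very small constant $\delta_c>0$. If each client also chooses among $O(c^2)$ antennas or wideband precoders, exceeding $1/2+O(\sqrt{\ln c/c})$ is NP-hard. In that model, one half is therefore the exact limit of approximability as $c$ grows.

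## I. Introduction

In wireless federated learning (FL), the time that a client spends uploading is taken from its local training. Flexible aggregation [2] accepts whatever training a client has completed by the end of a round, so a faster uplink yields more local iterations. Hu *et al.* [1] combined this mechanism with orthogonal frequency-division multiple access (OFDMA). They arrived at a weighted sum rate problem and applied a "winner-takes-all" policy, which awards each subchannel separately.

Such a policy can scatter a client's subchannels across the band. The LTE-Advanced uplink, however, admits only two clusters of consecutive subchannels per client. The authors of [1] suggested handing surplus clusters to other clients, and deferred the analysis to future work.

The difficulty is that awarding one subchannel can cut another client's long cluster in two. A few small awards can then destroy a large amount of rate. This paper determines how much a price-based method loses under this constraint, and whether other efficient methods can do better.

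### A. Related Work

OFDMA allocation is strongly NP-hard even without a cluster limit [3]. In that case, rounding a linear program (LP) over the clients' possible transmissions guarantees essentially $1-1/e$ of the optimum [12], [13]. This rounding treats subchannels separately and fragments the clusters.

With one cluster per client, the problem is a case of weighted job interval selection. Its natural LP has integrality gap two [4], and a ratio of $1/2$ is achievable [5]. The same technique underlies the LTE schedulers of [6], [7] and the $(1/2-o(1))$-approximation for welfare in connected cake division [8]. Stronger relaxations beat $1/2$ for unweighted jobs [9]. The algorithms of [5], [6] allow arbitrary interval profits. Ours use a property of OFDMA with per-subchannel modulation: part of a cluster keeps its share of the rate.

With several clusters, keeping each client's best cluster and applying [5] guarantees $1/(2c)$. Split-interval scheduling [10] also loses a factor of order $c$. Two-cluster scheduling was studied in [11] for multi-user MIMO, where users may share subchannels. Contention resolution schemes [14] can be adapted to several clusters, but we know of none that reaches $1/2$ for this problem.

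Our acceptance probabilities come from Alaei's "magician" rule [15], which has also been applied to whole intervals in online matching with reusable resources [16]. That analysis needs the state met by an interval to be independent of the interval's arrival. This fails when an earlier cluster of the same client has changed the state. We instead run the rule separately on every subchannel, and couple the runs so that no cluster is split.

**Table I. Guaranteed fractions of the optimum**

| Cluster limit | From [5], [6] | This paper |
|---|---|---|
| $c=1$ | $1/2$ | $1/2+\delta_1$ |
| $c=2$ | $1/4$ | $1/2+\delta_2$ |
| Any fixed $c$ | $1/(2c)$ | $1/2+\delta_c$ |
| $c$ part of the input | $1/(2c)$ | $1/2-\varepsilon$ |

### B. Contribution and Organization

For concave utilities without minimum rates, the contributions are as follows.

- We give a "first-come" policy that turns any time-sharing solution into a valid selection. Each requested subchannel is kept with probability exactly $1/2$, and no cluster is split.
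- We show that the worst-case ratio of the optimum to the dual bound is exactly $1/2$ for every $c$, and attain it up to $\varepsilon$ in polynomial time. The repair suggested in [1] can lose a factor of order $\sqrt K$ on $K$ subchannels.
- We exceed $1/2$ for every fixed $c$. To the best of our knowledge, this is new even for one cluster.
- With a choice of transmit modes, we prove that the best polynomial-time ratio tends to $1/2$ as $c\to\infty$, unless P = NP.

We also give a guarantee for hard upload deadlines when the model is compressed.

Sections II and III present the model and the problem. Section IV analyzes the duality ratio. Section V gives the algorithms and the hardness result, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model and Assumptions

### A. Transmission Model

In one aggregation round, a base station serves $M$ clients over subchannels $1,\dots,K$, numbered in order of frequency. Modulation $l\in\{0,\dots,L\}$ has an integer rate $r_l$, where $0=r_0<r_1<\dots<r_L$.

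Client $m$ uses one *mode* $\phi$ from a finite list, such as an antenna or a wideband precoder. The single-antenna model of [1] has one mode per client. Meeting the target bit error rate with modulation $l$ on subchannel $k$ takes power
$$p_{m,\phi,k,l}=\Gamma\,(2^{r_l}-1)/|h_{m,\phi,k}|^2,$$
where $\Gamma$ is a constant. The channel gains are known and arbitrary.

**Definition 1 (Configuration).** A configuration $C$ of client $m$ consists of a mode $\phi$, at most $c$ disjoint intervals of subchannels called *clusters*, and a modulation $l_k$ for each subchannel $k$ in a cluster. Writing $k\in C$ for these subchannels, we require
$$\sum_{k\in C}p_{m,\phi,k,l_k}\le P_m^{\max},\qquad R(C):=\sum_{k\in C}r_{l_k}\le R_m^{\max}.$$
The cap $R_m^{\max}$ may be infinite. The empty configuration means that the client is not selected.

*Trimming* a configuration means replacing each cluster by a subinterval, possibly empty. The result is again a configuration.

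### B. Utility Model

Client $m$ contributes a utility $U_m(R)$ at rate $R$.

**Assumption 1.** Each $U_m$ is nondecreasing and concave, with $U_m(0)=0$.

The weighted sum rate of [1] is the case $U_m(R)=w_mR$. For a configuration $C$ of client $m$, put
$$v(C)=U_m(R(C)),\qquad a_k(C)=v(C)\,r_{l_k}/R(C),$$
with $a_k(C)=0$ if $R(C)=0$. By concavity, every trimming $\tilde C$ of $C$ satisfies
$$v(\tilde C)\ge\sum_{k\in\tilde C}a_k(C).\tag{1}$$

The input consists of rational powers and budgets, together with tables of the $U_m$ on $\{0,\dots,Kr_L\}$.

## III. Problem Statement

The selection problem is
$$\textbf{P1}:\quad V^\star=\max_{C_1,\dots,C_M}\ \sum_m v(C_m)\quad\text{s.t. no subchannel lies in two of the }C_m.$$
The formulation in [1] also has minimum rates, which express the upload deadline. These are excluded from **P1** and are treated in Corollary 1.

All examples below have linear utilities and one nonzero modulation, of rate 1. A client *can use* a set of subchannels if its budget suffices for all of them together, while any other subchannel alone would exceed its budget.

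**Proposition 1.** *Suppose that **P1** is solved exactly without the cluster limit. Each client with too many clusters then keeps $c$ of them and passes the rest to other clients. There are single-antenna instances, with $K$ arbitrarily large, on which this yields at most $(c+2)V^\star/\sqrt K$.*

*Proof.* Let $K=n^2+2n$ with $n\ge c$. A wide client has weight 1 and can use the whole band. For $j=1,\dots,n$, a narrow client has weight 2 and can use only subchannel $j(n+1)$.

Without the limit, every narrow client gets its subchannel, and the wide client gets $n+1$ clusters of length $n$. The clusters that it passes on are useless to the others. The repaired value is thus $(c+2)n$, whereas $V^\star\ge K$. ∎

## IV. Duality Analysis of Cluster-Limited Selection

### A. Definitions

We price the subchannels and keep all constraints of each individual client. The resulting dual bound is
$$D^\star=\min_{y\ge0}\Big\{\sum_k y_k+\sum_m\max_C\Big(v(C)-\sum_{k\in C}y_k\Big)\Big\}.$$
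By LP duality, $D^\star$ is the value of the time-sharing problem
$$\textbf{P2}:\quad\max_{x\ge0}\sum_{m,C}x_{m,C}\,v(C)\quad\text{s.t.}\quad\sum_Cx_{m,C}=1\ \ \forall m,\qquad\sum_m\sum_{C\ni k}x_{m,C}\le1\ \ \forall k.$$

Fix a feasible $x$. A *request* $I=(m,C,i)$ is the $i$-th cluster of a configuration with $x_{m,C}>0$. We identify $I$ with its interval, denote its left endpoint by $s_I$, and call $x_I=x_{m,C}$ its *mass*. The requests containing a given subchannel have total mass at most one.

Order the requests by left endpoint, breaking ties in a fixed way. Write $J\prec I$ if $J$ comes earlier. For $k\in I$, let $q_I(k)$ be the total mass of the requests $J\prec I$ that contain $k$ and belong to clients other than $m$.

### B. The First-Come Policy

Fix $\alpha\in[1/2,1)$. For each request $I$, of client $m$, and each $k\in I$, define recursively along $\prec$
$$B_j(I,k)=\sum_{\substack{J\prec I,\ J\ni k\\ J\text{ of client }j}}x_Jb_J(k),\qquad
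\pi_I(k)=\prod_{j\ne m}\big(1-B_j(I,k)\big),\qquad
b_I(k)=\min\Big\{1,\frac{\alpha}{\pi_I(k)}\Big\}.\tag{2}$$
Here $\alpha/0=\infty$. Note that $0\le B_j\le1$ and $\alpha\le b_I\le1$.

**Algorithm 1 (First-come policy).**

1. Independently, each client $m$ draws a configuration $C_m$ from $x_{m,\cdot}$ and variables $\xi_{m,1},\dots,\xi_{m,c}$ uniformly from $[0,1]$.
2. Request $I=(m,C,i)$ is *active* at $k\in I$ if $C_m=C$ and $\xi_{m,i}\le b_I(k)$.
3. Each subchannel is won by the earliest request active there.

**Lemma 1.** *Let $I=(m,C,i)$, $k\in I$, and $q=q_I(k)$.*

*(a) $I$ is active on an initial segment of its interval. The subchannels that it wins form an interval.*

*(b) Given $C_m=C$, request $I$ wins $k$ with probability $\min\{\alpha,\pi_I(k)\}$.*

*(c) $\pi_I(k)\ge(1-\alpha)/(1-\alpha+\alpha q)$.*

*(d) If $\alpha=1/2$, the probability in (b) is exactly $1/2$, and*
$$\tfrac12\le b_I(k)\le\tfrac{1+q}2,\qquad \tfrac12\le\pi_I(k)\le1-\tfrac q2.\tag{3}$$

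*Proof.* (a) We show by induction along $\prec$ that $b_I$ is nonincreasing on $I$. Let $k,k+1\in I$. An earlier request containing $k+1$ also contains $k$, because it starts no later than $I$. The induction hypothesis gives $B_j(I,k+1)\le B_j(I,k)$ for every $j$, and hence $b_I(k+1)\le b_I(k)$.

Every request is therefore active on an initial segment. Since the earlier requests start no later than $I$, together they block an initial segment of $I$. The set won by $I$ is the difference of two initial segments, which is an interval.

(b) The clusters of a configuration are disjoint, so each client has at most one active request at $k$. Client $j\ne m$ has an earlier active request there with probability $B_j(I,k)$, independently of the other clients. The winning probability is thus $b_I(k)\pi_I(k)=\min\{\alpha,\pi_I(k)\}$.

(c) Let $q'\le1-q$ be the mass of the earlier requests of client $m$ that contain $k$. Some request $J\prec I$ is active at $k$ exactly when some such request wins $k$. By (b), this has probability at most $\alpha(q+q')$. Therefore
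$$\big(1-B_m(I,k)\big)\,\pi_I(k)\ge1-\alpha(q+q').$$
Since $B_m(I,k)\ge\alpha q'$,
$$\pi_I(k)\ge1-\frac{\alpha q}{1-\alpha q'}\ge1-\frac{\alpha q}{1-\alpha+\alpha q}.$$

(d) Part (c) gives $\pi_I(k)\ge1/(1+q)\ge1/2$. This proves everything except the upper bound on $\pi_I(k)$. For that bound, an earlier request of another client wins $k$ with probability $q/2$, and it is then active at $k$. ∎

The winner of $k$ depends only on the requests containing $k$. This is why correlations among the clusters of one client do no harm, however many clusters there are.

### C. The Duality Ratio

**Theorem 1.** *Under Assumption 1, $D^\star/2\le V^\star\le D^\star$. For every $c\ge1$, the constant $1/2$ is best possible, even with single-antenna clients, one nonzero modulation, and linear utilities.*

*Proof.* Problem **P2** relaxes **P1**, so $V^\star\le D^\star$. Run Algorithm 1 with $\alpha=1/2$ on an optimal $x$. By Lemma 1(a), every client receives a trimming of $C_m$, so the outcome is feasible. By (1) and Lemma 1(d), its expected value is at least $D^\star/2$.

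For tightness, divide $K=n^2$ subchannels into $n$ segments of length $n$. A wide client has weight $1/n^2$ and can use the whole band. Narrow client $j$ has weight $1/n$. Any one subchannel of segment $j$ takes its entire budget, and every other subchannel exceeds that budget.

Give mass $1-1/n$ to the wide client's full band, and mass $1/n$ to each single subchannel available to each narrow client. This shows $D^\star\ge2-1/n$.

In a feasible selection, suppose that $f$ segments are each contained in a cluster of the wide client. Its clusters meet at most $2c$ further segments, and at most $n-f$ narrow clients are served. Hence $V^\star\le1+2c/n$. Let $n\to\infty$. ∎

## V. Client, Cluster, and Modulation Selection

### A. Selection Under an Arbitrary Cluster Limit

**Theorem 2.** *Under Assumption 1, a deterministic algorithm finds a feasible selection of value at least $(1/2-\varepsilon)D^\star$. Its running time is polynomial in the input size and $1/\varepsilon$, with $c$ part of the input.*

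*Proof.* See Appendix A. ∎

We next restore the deadline. Suppose that client $m$ performs $f_m$ iterations per second, up to $A$ per round. It has time $T$ to train and to upload $N$ bits. At rate $R>0$, it completes
$$\tau_m(R)=\max\big\{0,\ \min\{A,\lfloor f_m(T-N/R)\rfloor\}\big\}$$
iterations, and we set $\tau_m(0)=0$. This function vanishes below a minimum rate and is not concave.

**Corollary 1.** *Let the $U_m$ be any nondecreasing functions with $U_m(0)=0$. For every $c$, a randomized algorithm, polynomial in the input size and $1/\varepsilon$, finds a feasible selection whose rates satisfy*
$$\mathbb E\sum_mU_m(4R_m)\ge(1/3-\varepsilon)V^\star.$$

*Proof.* The approximate solution of **P2** in Appendix A does not use concavity. Round it by Algorithm 1 with $\alpha=1/2$. Given $C_m$, the final rate is at most $R(C_m)$ and has mean $R(C_m)/2$. It is therefore at least $R(C_m)/4$ with probability at least $1/3$. ∎

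Take $U_m=w_m\tau_m$ and compress the model to $N/4$ bits. The selection then delivers, in expectation, nearly a third of the weighted iteration count that is optimal for $N$ bits. Clients with no iterations are dropped, and all others meet the deadline.

Some relaxation is necessary for a guarantee independent of $c$. Clients that each need $c$ specified subchannels encode $c$-set packing, for which exceeding a fraction $O(\ln c/c)$ is NP-hard [18].

### B. Selection Beyond the Dual Bound

In the example of Theorem 1, all options of a narrow client lie inside the same cluster of the wide client. The following constraints exclude that fractional solution. For a client $m$ and an interval $W$, define
$$\operatorname{cov}_m(W)=\sum_{j\ne m}\ \sum_{C:\text{ a cluster of }C\text{ contains }W}x_{j,C}.$$
Problem **P3** is **P2** with the additional constraints
$$\sum_{C\text{ meeting }W}x_{m,C}+\operatorname{cov}_m(W)\le1\qquad\forall m,W.\tag{4}$$
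Every feasible selection satisfies (4). Indeed, at most one other client holds all of $W$, and client $m$ then holds none of it.

For $\theta\in(0,1)$, call $I$ *$\theta$-late at $k$* if $q_I(k)>1-\theta$. Set
$$\beta=\frac1{4c},\qquad\kappa=\frac{\beta^4}{2^{15}\,9^c\,c},\qquad\gamma=\frac\kappa{12},\qquad\rho=\Big(\frac\gamma2\Big)^c.$$
Let $I^\circ$ be the set of subchannels at which $I$ is $\gamma$-late. It is an initial segment of $I$, since $q_I$ is nonincreasing. For $I=(m,C,i)$, put $v_I^\circ=\sum_{k\in I^\circ}a_k(C)$.

**Algorithm 2 (First-come policy with backups).**

1. Solve **P3**. Let $V$ be its value, and let $V^\circ=\sum_Ix_Iv_I^\circ$.
2. If $V^\circ\le V/3$, run Algorithm 1 with $\alpha=1/2+\gamma/8$ and stop.
3. Otherwise, perform steps 1 and 2 of Algorithm 1 with $\alpha=1/2$. Call these requests *original*. Each client also draws an independent second configuration $C_m'$ from $x_{m,\cdot}$.
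4. Let $E_m$ be the event that $\xi_{m,i}>1-\gamma/2$ for all $i\le c$. If $E_m$ occurs, each cluster $I$ of $C_m'$ submits a *backup* request. It is active exactly on $I^\circ$ and comes immediately after $I$ in the order.
5. Award each subchannel to the earliest active request of either kind. Each client keeps either its original winnings or its backup winnings, whichever are worth more.

**Theorem 3.** *Fix $c\ge1$. Under Assumption 1, Algorithm 2 runs in polynomial time and returns a feasible selection of expected value at least $(1/2+\delta_c)V^\star$, where $\delta_c=2\rho\gamma\ge2^{-O(c^2)}$.*

*Proof.* See Appendix B. ∎

The constant $\delta_c$ is far too small to matter in practice. It shows that the duality ratio is not the computational limit for any fixed $c$.

The rounding uses only trimming and inequality (1). With $c=1$, it therefore also beats $1/2$ for dividing a path of goods into connected bundles to maximize a sum of nonnegative additive valuations.

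### C. Complexity Analysis

For fixed $c$, each client has $O(K^{2c})$ cluster patterns. The dynamic program of Appendix A, restricted to one pattern, finds that pattern's best configuration. Hence **P3** is an LP of polynomial size.

For $\alpha=1/2$, let $Q_I(k)$ be the mass of all earlier requests containing $k$. Lemma 1(d) gives $\prod_j(1-B_j(I,k))=1-Q_I(k)/2$, so (2) has the solution
$$b_I(k)=\frac1{2-Q_I(k)}\prod_{\substack{J\prec I,\ J\ni k\\ J\text{ of the same client}}}\Big(1-\frac{x_J}{2-Q_J(k)}\Big).$$
These numbers have polynomial bit length.

In step 2 of Algorithm 2, round each $b_I(k)$ down, as it is computed, to a grid of mesh $\gamma/48$ containing $\alpha$. This preserves Lemma 1(a) and (c), and lowers each winning probability by at most $\gamma/48$.

When clients have several modes, the advantage over $1/2$ must vanish as $c$ grows.

**Theorem 4.** *There is an absolute constant $C_0$ such that, for every sufficiently large fixed $c$, approximating **P1** within the ratio*
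$$\frac12+C_0\sqrt{\frac{\ln c}{c}}$$
*is NP-hard. This holds with linear utilities, one nonzero modulation, and at most $4c^2$ modes per client.*

*Proof.* See Appendix C. ∎

Without a cluster limit, the same model admits the ratio $1-1/e-\varepsilon$ by the rounding of [12], [13]. A large but fixed cluster limit thus makes approximation strictly harder than having no limit, unless P = NP.

## VI. Conclusion

We have analyzed OFDMA selection under the cluster limit left open in [1], for concave utilities without minimum rates. The worst-case duality ratio is exactly $1/2$ for every $c$, and a first-come policy attains it. A stronger relaxation exceeds $1/2$ for each fixed $c$. With transmit modes, the best polynomial-time ratio tends to $1/2$ unless P = NP.

Two questions remain. The exact approximation threshold at $c=2$ is unknown. Theorem 4 also leaves open whether single-antenna systems admit an improvement over $1/2$ that is uniform in $c$.

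## Appendix A: Proof of Theorem 2

We may assume $c\le K$ and $\varepsilon<1/2$. We first solve **P2** by approximate separation, a standard method also used in [12].

*Dynamic program.* Suppose that the subchannel prices are integers with a polynomially bounded sum. For each client and mode, scan the subchannels from left to right. Store the least power needed to reach each state, where a state records:

- the number of clusters opened;
- whether the current subchannel is in a cluster;
- the total rate;
- the total price.

There are polynomially many states, and the final ones yield a configuration maximizing utility minus price. With zero prices, this computes the largest value $v_0$ of any single configuration. We have $v_0\le D^\star\le Mv_0$, and we may assume $v_0>0$.

*Solving **P2**.* For a trial value $\Theta\in[0,Mv_0]$, apply the ellipsoid method to the system
$$y,z\ge0,\qquad\sum_ky_k+\sum_mz_m\le\Theta,\qquad z_m+\sum_{k\in C}y_k\ge v(C)\quad\forall m,C.$$
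At a query point satisfying the first two conditions, round each $y_k$ up to a multiple $\hat y_k$ of $\varepsilon v_0/K$. In these units the prices sum to at most $MK/\varepsilon+K$, so the dynamic program applies.

Any configuration constraint violated by $(\hat y,z)$ is also violated by $(y,z)$, and supplies a cut. If none is violated, then $D^\star\le\Theta+\varepsilon v_0$.

Consequently, for every $\Theta<D^\star-\varepsilon v_0$, the method produces polynomially many constraints that are already infeasible [19]. By LP duality, **P2** restricted to the corresponding configurations and the empty ones has value at least $\Theta$. Trying all multiples of $\varepsilon v_0$ gives a feasible $x$ of polynomial support and value at least $(1-2\varepsilon)D^\star$.

*Derandomization.* Run Algorithm 1 on $x$ with $\alpha=1/2$. The expected sum of the values $a_k$ won is at least $(1/2-\varepsilon)D^\star$. It equals
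$$\sum_{I=(m,C,i)}\ \sum_{k\in I}a_k(C)\,\Pr[I\text{ active at }k]\prod_{j\ne m}\Pr[\text{no }J\prec I\text{ of client }j\text{ active at }k].$$
This formula remains valid, and computable in polynomial time, after any of the $C_m$ and $\xi_{m,i}$ are fixed. Once $C_m$ is fixed, each $\xi_{m,i}$ has at most $K+1$ distinguishable ranges. Fix the variables one at a time without decreasing the conditional expectation, and apply (1). ∎

## Appendix B: Proof of Theorem 3

The running time was established in Section V-C. Backup requests are active on initial segments and respect the order of left endpoints. The argument of Lemma 1(a) therefore still applies. Each client keeps a trimming of $C_m$ or of $C_m'$, so the outcome is feasible. Also, $V\ge V^\star$.

We repeatedly use the following fact:
$$\text{the requests that are }\theta\text{-late at }k\text{ have total mass less than }\theta.\tag{5}$$
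Indeed, the earliest of them is preceded at $k$ by mass greater than $1-\theta$.

### 1) The case $V^\circ\le V/3$

If $k\in I\setminus I^\circ$, Lemma 1(c) gives
$$\pi_I(k)\ge\frac{1-\alpha}{1-\alpha\gamma}\ge\alpha,$$
because $\alpha^2\gamma\ge\gamma/4=2\alpha-1$. If $k\in I^\circ$, it gives $\pi_I(k)\ge1-\alpha$. The expected value is thus at least
$$\alpha(V-V^\circ)+(1-\alpha)V^\circ\ge\Big(\frac12+\frac\gamma{24}\Big)V.$$
After the rounding in Section V-C, the advantage is still at least $\gamma/48\ge\delta_c$.

### 2) The value of a second draw

From now on, $\alpha=1/2$. Fix a client $m$, and let $V_m^\circ$ be its contribution to $V^\circ$.

For a request $I$ of client $m$ with $I^\circ\ne\emptyset$, call $s_I$ an *anchor* of its configuration. Let $Z_I$ indicate that no original request $J\prec I$ of another client is active at $s_I$. If $Z_I=1$, no such request is active anywhere on $I$. Define
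$$Y(C)=\sum_{I\text{ of }C,\ I^\circ\neq\emptyset}v_I^\circ Z_I,\qquad v^\circ(C)=\sum_{I\text{ of }C}v_I^\circ.$$
The family $(Z_I)$ depends only on the other clients' variables.

**Lemma 2.** $\mathbb E\big(Y(C_m')-Y(C_m)\big)_+\ge\kappa V_m^\circ$.

*Proof.* **Step 1: The two draws are often separated.** Call $(C,C')$ *separated* if $\operatorname{cov}_m(W)\le1-\beta$ for every interval $W$ whose endpoints are an anchor of $C$ and an anchor of $C'$. Every anchor $s$ has $\operatorname{cov}_m(\{s\})>1-\gamma>1-\beta$. Separated configurations therefore share no anchor.

Fix $C'$. For each of its anchors, take the longest interval starting there and the longest interval ending there with $\operatorname{cov}_m>1-\beta$. By (4), $C_m$ meets each of these at most $2c$ intervals with probability less than $\beta$. If it meets none, then $(C_m,C')$ is separated. This happens with probability at least $1-2c\beta=1/2$.

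**Step 2: Choosing a dominant anchor.** Fix a separated pair with $v^\circ(C')>0$. List all its anchors as $s_1<\dots<s_n$, where $n\le2c$, and write
$$\Delta=Y(C')-Y(C)=\sum_{i=1}^n\sigma_iv_i^\circ Z_i,\qquad\sigma_i\in\{-1,1\}.$$
Choose $i^*$ to maximize $3^{-i}v_i^\circ$, and put $v^*=v_{i^*}^\circ$. Then
$$\sum_{i<i^*}v_i^\circ\le\frac{v^*}2,\qquad v^*\ge9^{-c}\max_iv_i^\circ\ge\frac{v^\circ(C')}{9^c\,c}.\tag{6}$$
Let $I$ be the request with anchor $s=s_{i^*}$. Let $t$ be the first anchor to the right of $s$ with the opposite sign, if one exists.

Let $\mathcal J$ consist of the requests $J\prec I$ of other clients that contain $s$, do not contain $t$, and are not $(\beta/2)$-late at $s$. By separation and (5), its mass is at least
$$(1-\gamma)-(1-\beta)-\beta/2\ge\beta/4.$$
By (3), every $J\in\mathcal J$ has $1/2\le b_J(s)\le1-\beta/4$.

**Step 3: One uniform variable moves $\Delta$.** For $J\in\mathcal J$, belonging to client $j$, let $H_J$ be the event that:

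- the configuration of $J$ is drawn; and
- no original request preceding $I$, of a client outside $\{m,j\}$, is active at $s$.

Then $\Pr[H_J]\ge x_J\pi_I(s)\ge x_J/2$. This event does not involve the uniform variable $\xi$ of $J$.

On $H_J$, fix all variables except $\xi$. Change $\xi$ from any value at most $1/2$ to any value above $1-\beta/4$. Then $Z_{i^*}$ changes from 0 to 1, and no $Z_i$ decreases. The indicators at $t$ and beyond are unchanged, because $J$ ends before $t$. All remaining anchors to the right of $s$ have sign $\sigma_{i^*}$. By (6), $\sigma_{i^*}\Delta$ increases by at least $v^*/2$.

Hence the event $G=\{|\Delta|\ge v^*/4\}$ holds throughout at least one of these two ranges of $\xi$. It follows that
$$\Pr[H_J\cap G]\ge\beta x_J/8.$$

Let $\nu$ count the drawn requests in $\mathcal J$. Summing over $J$ gives $\mathbb E[\nu\mathbf 1_G]\ge\beta^2/32$. The variable $\nu$ is a sum of independent Bernoulli variables, one per client, with total mean at most one. Thus $\mathbb E\nu^2\le2$, and the Cauchy–Schwarz inequality gives $\Pr[G]\ge2^{-11}\beta^4$. Therefore
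$$\mathbb E|\Delta|\ge2^{-13}\beta^4v^*\ge4\kappa\,v^\circ(C').$$

**Step 4: Averaging.** By Step 1, $\mathbb E|Y(C_m')-Y(C_m)|\ge2\kappa V_m^\circ$. The two draws are exchangeable, so the expected positive part is half the expected absolute value. ∎

### 3) The case $V^\circ>V/3$

Let $X_m$ and $X_m'$ be the sums of the values $a_k$ won by the original and backup requests of client $m$. By (1), its utility is at least $X_m+(X_m'-X_m)_+$.

Each event $E_j$ has probability $\rho$. By (5), some backup is active at a given subchannel with probability at most $\rho\gamma$, even after conditioning on $C_m$. Lemma 1(d) then gives
$$\sum_m\mathbb EX_m\ge(1/2-\rho\gamma)V.\tag{7}$$

Now condition on $E_m$. This does not affect $C_m$, $C_m'$, or the other clients.

By (3), an original request $I$ of client $m$ is now active only within $I^\circ$. To win $k\in I^\circ$, it needs all earlier original requests of other clients to be inactive at $k$. This event has probability $\pi_I(k)\le(1+\gamma)/2$. It contains the event $\{Z_I=1\}$, which has probability at least $1/2$. Hence
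$$\mathbb E\big[(X_m-Y(C_m))_+\mid E_m\big]\le\tfrac\gamma2V_m^\circ.$$

A backup $I$ with $Z_I=1$ wins $k\in I^\circ$ unless another client's backup, or an original request of client $m$, is active at $k$. Such an original request must be $\gamma$-late at $k$. By (5), these events have probabilities at most $\rho\gamma$ and $\gamma$, respectively, given $C_m'$. Hence
$$\mathbb E\big[(Y(C_m')-X_m')_+\mid E_m\big]\le2\gamma V_m^\circ.$$

Together with Lemma 2, these bounds yield
$$\mathbb E(X_m'-X_m)_+\ge\rho(\kappa-3\gamma)V_m^\circ=9\rho\gamma V_m^\circ.$$
Summing over $m$ and adding (7), the expected value is at least
$$(1/2-\rho\gamma)V+9\rho\gamma V^\circ\ge(1/2+2\rho\gamma)V.\qquad∎$$

## Appendix C: Proof of Theorem 4

We use the following theorem of Chan [17]. Let $c\ge3$, and let $H$ be a proper subgroup of $\mathbb Z_g^c$. Suppose that any two coordinates of a uniform element of $H$ are independent and uniform.

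An instance is a distribution over constraints $e$. Each constraint has $c$ distinct variables $u_1,\dots,u_c$, one from each of $c$ disjoint classes, and a shift $d_e\in\mathbb Z_g^c$. An assignment $f$ satisfies $e$ if $(f(u_1),\dots,f(u_c))\in H+d_e$. For every constant $\epsilon>0$, it is NP-hard to distinguish the following cases:

- **Yes:** some assignment satisfies constraints of total probability at least $1-\epsilon$.
- **No:** every assignment satisfies constraints of total probability at most $|H|g^{-c}+\epsilon$.

Choose a prime $g\in[c,2c]$, and let
$$H=\{(z_0+iz_1)_{i=1}^c:\ z_0,z_1\in\mathbb Z_g\}.$$
This subgroup satisfies the hypothesis and has $g^2$ elements. Put
$$\epsilon=g^{2-c},\qquad n=c^2,\qquad\lambda=\sqrt{\ln(2g^2)/c}.$$
For large $c$, we have $\lambda\le1/2$. Let $\omega_u=\Pr[u\text{ occurs in }e]/c$, so that $\sum_u\omega_u=1$.

### 1) Construction

For each variable $u$ and label $\ell\in\mathbb Z_g$, create a block of $n$ consecutive segments $(u,\ell,j)$, $j=1,\dots,n$. All segments have the same length, large enough to hold the slots defined below. A single-mode *wide* client can use exactly this block. Its weight makes the whole block worth $\omega_u/g$.

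For each constraint $e$ and each $\mathbf j\in\{1,\dots,n\}^c$, create a *narrow* client of weight $\Pr[e]/(cn^c)$. For every $i$ and $\ell$, designate one subchannel of segment $(u_i,\ell,j_i)$ as a *slot* of this client. Slots of different narrow clients are distinct.

The narrow client has one mode for each $z\in H+d_e$. In mode $z$, it can use exactly its $c$ slots in the segments $(u_i,z_i,j_i)$. It has $g^2\le4c^2$ modes, and the instance has polynomial size for fixed $c$.

### 2) The Yes case

Give each block $(u,\ell)$ with $\ell\ne f(u)$ to its wide client. Every narrow client of a satisfied constraint uses the mode $(f(u_i))_i$ and takes its $c$ slots. Thus
$$V^\star\ge(1-1/g)+(1-\epsilon)\ge2-2/c.$$

### 3) The No case

Fix any feasible selection. Call a segment *open* if it is not contained in a cluster of its block's wide client. Define
$$S_{u,j}=\{\ell:(u,\ell,j)\text{ is open}\},\qquad t_{u,j}=|S_{u,j}|/g,\qquad\bar t=\sum_u\omega_u\,\frac1n\sum_jt_{u,j}.$$
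A wide client's clusters meet at most $2c$ open segments of its block. The wide clients therefore earn at most $1-\bar t+2c/n$ in total.

A narrow client can earn only from slots in open segments. Put
$$\Lambda(e,\mathbf j)=\max_{z\in H+d_e}\ \frac1c\sum_{i=1}^c\big(\mathbf 1[z_i\in S_{u_i,j_i}]-t_{u_i,j_i}\big).$$
Let $\bar\Lambda$ be its mean over $e$ and uniform $\mathbf j$. The narrow clients earn at most $\bar t+\bar\Lambda$ in total.

To bound $\bar\Lambda$, construct a random assignment. Independently for each $u$, choose $j$ uniformly, and then choose label $\ell$ with probability
$$\frac{1+\lambda\big(\mathbf 1[\ell\in S_{u,j}]-t_{u,j}\big)}{g}.$$
Condition on the indices $\mathbf j$ chosen for the variables of $e$, and consider the maximizing $z$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, the constraint is satisfied with probability at least
$$g^{-c}\exp\big(\lambda c\,\Lambda(e,\mathbf j)-\lambda^2c\big).$$
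Averaging over $e$ and $\mathbf j$ and applying Jensen's inequality gives
$$2g^{2-c}\ge g^{-c}\exp\big(\lambda c\bar\Lambda-\lambda^2c\big).$$
Hence $\bar\Lambda\le\lambda+\ln(2g^2)/(\lambda c)=2\lambda$, and so $V^\star\le1+2\lambda+2/c$.

Any approximation ratio greater than
$$\frac{1+2\lambda+2/c}{2-2/c}=\frac12+O\Big(\sqrt{\frac{\ln c}c}\Big)$$
therefore distinguishes the two cases. ∎
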